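# Speed limits for Kalman-Wasserstein and Gaussian Fisher-Rao accelerated gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the accelerated information gradient flows of Wang and Li, applied to the Kullback-Leibler (KL) divergence. Two affine-invariant metrics are considered: the unregularized Kalman-Wasserstein metric, and the Fisher-Rao metric in Gaussian families. Fix a smooth log-concave target on $\mathbb R^n$ whose potential has bounded Hessian, and translate a fixed initial density until its divergence $E_0$ is large. With Nesterov's damping $3/t$, no regular solution halves the divergence before time $\exp((1-o(1))E_0/8n)$. With a fixed constant damping, the time is at least of order $E_0$. When the target is Gaussian and the initial density is a translate of it, the bounds can be made sharp. The halving time is $\exp((1+o(1))E_0/6)$ for damping $3/t$, and its infimum over all damping schedules and restart rules has order $\sqrt{E_0}$. On this example the unaccelerated gradient flows halve the divergence in time $\frac12\log2$.

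## 1. Introduction

Sampling from a posterior distribution can be posed as minimizing the KL divergence over probability densities. Each metric on densities turns this problem into a gradient flow. Affine-invariant metrics are attractive because they make the flow insensitive to linear ill-conditioning. Standard examples are the Kalman-Wasserstein metric of ensemble Kalman sampling [9] and the Fisher-Rao metric of Gaussian natural-gradient inference. Their gradient flows are analyzed in [4, 7, 9, 19]. For Gaussian targets, they converge at exponential rates that do not depend on the target.

Momentum is a second remedy for slow convergence. Nesterov's method has a damped second-order equation as its continuous limit [13]. Wasserstein versions of this equation are studied in [5, 14], and further accelerated Wasserstein dynamics in [6, 11, 16]. Wang and Li [18] define an accelerated information gradient (AIG) flow for every metric. They prove Nesterov's rates for geodesically convex objectives under the Wasserstein and Fisher-Rao metrics. They also propose a Kalman-Wasserstein AIG sampler with adaptive restart, and leave convergence under such metrics open. This raises two questions. *Does an affine-invariant flow of the KL divergence stay fast when momentum is added? If it does not, can another damping or a restart rule repair it?*

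Negative curvature is known to affect acceleration. Alimisis et al. [1] give upper bounds for damped Riemannian flows that depend on the curvature. Hamilton and Moitra [10] and Criscitiello and Boumal [8] prove oracle lower bounds in hyperbolic space. Those bounds use adversarial oracles or objectives, and they constrain gradient descent as well. See [12] for recent work on acceleration and its limits in Gaussian variational inference. The closest observation to ours is due to Bensadon [3]: long steps along Gaussian Fisher-Rao geodesics can shrink the variance on a linear objective. We know of no earlier lower bound for the AIG flows studied here.

We answer both questions negatively for the unregularized Kalman-Wasserstein metric and the Gaussian Fisher-Rao metric. For smooth log-concave targets in any dimension, we show that damping $3/t$ lowers the mean potential by at most $4n\log t$, up to a term determined by the initial density. For the target $\mathcal N(0,1)$ and the initial density $\mathcal N(D,1)$, we obtain the following comparison as $D\to\infty$.

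| Flow | Time to halve the KL divergence |
|---|---|
| Gradient flow, either metric | $\frac12\log 2$ |
| Wasserstein AIG, damping $3/t$ | independent of $D$ |
| AIG, either metric, damping $3/t$ | $\exp(D^2/12+O(D^{3/2}))$ |
| AIG, either metric, fixed constant damping | at least $cD^2$ |
| AIG, either metric, best damping and restarts | between $D/160$ and $7D$ |

The target in this example is perfectly conditioned, and the delay is caused by the momentum. A moving mean contracts the covariance, and a small covariance slows the mean.

Section 2 reviews the flows, and Section 3 derives a momentum balance from affine invariance. Section 4 treats the standard dampings. Section 5 treats arbitrary damping with restarts. Complete proofs are in the appendices.

## 2. Reviews

### 2.1 The objective

Throughout, the target is $\rho^*=e^{-f}/Z$ on $\mathbb R^n$. The potential $f$ is smooth and convex, $\min f=0$, and $f$ and its derivatives grow at most polynomially. We write
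$$E(\rho)=\int\rho\log\frac{\rho}{\rho^*}\,dx,\qquad U(\rho)=\int f\rho\,dx .$$
Along a curve $\rho_t$, these values are $E_t$ and $U_t$. The mean and covariance are $m_t$ and $C_t$.

A lower bound on $U$ gives one on $E$:
$$E(\rho)\ge(1-\epsilon)U(\rho)-n\log(1/\epsilon),\qquad 0<\epsilon<1. \tag{1}$$
Indeed, if $f(x^*)=0$, then $f(x^*+\epsilon(x-x^*))\le\epsilon f(x)$, so $\int e^{-\epsilon f}dx\le\epsilon^{-n}Z$. Now (1) follows because the KL divergence from $\rho$ to the normalization of $e^{-\epsilon f}$ is nonnegative.

### 2.2 Affine-invariant AIG flows

A *damping* is a continuous function $\alpha_t\ge0$ on $(0,\infty)$. As in [18], all flows start with zero momentum.

**Example 1 (Kalman-Wasserstein AIG flow, [18]).** With regularization constant $\lambda=0$, the flow is
$$\begin{cases}\partial_t\rho_t+\nabla\cdot(\rho_tC_t\nabla\Phi_t)=0,\\[2pt] \partial_t\Phi_t+\alpha_t\Phi_t+\frac12(x-m_t)^TB_t(x-m_t)+\frac12\nabla\Phi_t^TC_t\nabla\Phi_t+\frac{\delta E}{\delta\rho_t}=0,\end{cases}\tag{KW-AIG}$$
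where $B_t=\int\nabla\Phi_t\nabla\Phi_t^T\rho_t\,dx$ and $\Phi_0=0$. Its kinetic energy is $K_t=\frac12\operatorname{tr}(C_tB_t)$.

We consider *regular* solutions. These are smooth in $x$ and $C^1$ in $t$, with $\rho_t>0$. Locally uniformly in $t$, the density decays faster than any polynomial, while $\Phi_t$, $\log\rho_t$ and their derivatives grow at most polynomially. Our bounds hold for as long as such a solution exists.

**Example 2 (AIG flows in Gaussian families).** On the manifold of Gaussians $q=(m,C)$, put
$$g^\kappa(\dot q,\dot q)=\dot m^TC^{-1}\dot m+\frac\kappa4\operatorname{tr}\big(C^{-1}\dot CC^{-1}\dot C\big),\qquad\kappa\in\{1,2\}.$$
This is the Kalman-Wasserstein metric for $\kappa=1$ and the Fisher-Rao metric for $\kappa=2$. The target need not be Gaussian. The flow is
$$\nabla_{\dot q}\dot q+\alpha_t\dot q+\operatorname{grad}E(q)=0,\qquad\dot q_0=0,\tag{G-AIG}$$
with $K_t=\frac12g^\kappa(\dot q,\dot q)$.

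This flow has a unique global solution. In Hamiltonian coordinates it is a Volterra equation with kernel $\exp(-\int_s^t\alpha)\le1$, so Picard iteration applies. The solution continues for all time because the speed is bounded by (2) below and the manifold is homogeneous, hence complete.

From now on, *the flow* means either example, with $\kappa=1$ in Example 1. Both are damped Hamiltonian flows, so
$$\frac{d}{dt}(K_t+E_t)=-2\alpha_tK_t,\qquad K_t\le E_0-E_t,\qquad\int_0^t2\alpha_sK_s\,ds\le E_0.\tag{2}$$
Both also satisfy
$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad\int v_t^TC_t^{-1}v_t\,\rho_t\,dx\le2K_t.\tag{3}$$
Here $v=C\nabla\Phi$ in Example 1, and $v=\dot m+\frac12\dot CC^{-1}(x-m)$ in Example 2.

## 3. Momentum balance of AIG flows

An affine vector field $\xi$ generates a tangent vector $-\nabla\cdot(\rho_t\xi)$. Let $P_t(\xi)$ be its inner product with $\partial_t\rho_t$ in the given metric. In Example 1, $P_t(\xi)=\int\xi\cdot\nabla\Phi_t\,\rho_t\,dx$. We call $J_t=P_t(x-m_t)$ the *dilation momentum*.

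**Proposition 1.** *For every time-independent affine field $\xi$, the flow satisfies*
$$\frac{d}{dt}P_t(\xi)+\alpha_tP_t(\xi)=\int(\nabla\cdot\xi-\xi\cdot\nabla f)\rho_t\,dx.\tag{4}$$
*Moreover, $|J_t|\le\sqrt{2\kappa nK_t}$.*

**Remark 1.** Equation (4) is Noether's theorem with a force and a friction term. Tanaka and Kunin [15] use such balances for learning dynamics with momentum. For Kalman-Wasserstein geodesics, the conservation of the translation momentum $C_t^{-1}\dot m_t$ appears in [4, Theorem 1.15].

To solve (4), we introduce a weight, a memory time and a time average:
$$w_t=\int_0^t\exp\Big(\int_1^s\alpha\Big)ds,\qquad\theta_t=\frac{w_t}{\dot w_t},\qquad\overline h_t=\frac1{w_t}\int_0^th_s\,dw_s.$$
Since $\dot w$ is nondecreasing, $\theta_t\le t$. If $\dot P+\alpha P=h$ and $P_0=0$, then
$$P_t=\theta_t\overline h_t.\tag{5}$$
Every average satisfies $\frac{d}{dt}\overline h=(h-\overline h)/\theta$.

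**Example 3 (One dimension).** Let $n=1$, $C_t=\sigma_t^2$, $p_t=P_t(1)$ and $F_t=\int f'\rho_t\,dx$. The definitions give the first two equations below. Applying (4) to $\xi=1$ and $\xi=x$ gives the other two:
$$\begin{aligned}&\dot m=\sigma^2p,&&\frac{d}{dt}\log\sigma=\frac J\kappa,\\&\dot p+\alpha p=-F,&&\dot J+\alpha J=1-\int(x-m)f'\rho\,dx-\sigma^2p^2.\end{aligned}\tag{6}$$
The term $\sigma^2p^2=(\dot m/\sigma)^2$ has no counterpart in the gradient flow. It outweighs the entropy term $1$ whenever the mean moves faster than one standard deviation per unit time.

**Example 4 (Translated Gaussian).** Let $\rho^*=\mathcal N(0,1)$ and $\rho_0=\mathcal N(D,1)$, so that $E_0=D^2/2$. Define the halving time
$$T=\inf\{t:E_t\le E_0/2\}.$$
For quadratic $f$, (KW-AIG) preserves Gaussian densities with quadratic $\Phi_t$. By (6), the resulting solution is that of (G-AIG) with $\kappa=1$, so it is global. Taking a product with a stationary $\mathcal N(0,I_{n-1})$ and applying an affine map gives a solution with the same $E_t$ for every Gaussian target on $\mathbb R^n$. There $D$ is the Mahalanobis length of the translation.

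For both metrics, the gradient flow is $\mathcal N(De^{-t},1)$, which has $T=\frac12\log2$. The Wasserstein AIG flow is $\mathcal N(m_t,1)$ with $\ddot m+\alpha_t\dot m+m=0$, so its halving time does not depend on $D$. The Wasserstein and Kalman-Wasserstein metrics coincide at unit variance, so their flows are compared in the same unit of time.

## 4. Lower bounds for the standard dampings

The dampings in [18] are $3/t$ and a constant. The following theorem covers both. Its only inputs from the initial density are $E_0$, $U_0$ and the affine-invariant quantity
$$\Lambda=\big\|C_0^{1/2}\nabla f\big\|_{L^2(\rho_0)}+\big\|C_0^{1/2}\nabla\log\rho_0\big\|_{L^2(\rho_0)}.$$

**Theorem 1.** *Let $\alpha_t=\gamma+r/t$ with $\gamma,r\ge0$. Then the flow satisfies*
$$U_t\ge U_0-(r+1)\,n\log_+\!\big(t\sqrt\Lambda\big)-n\gamma t-3\sqrt{n\gamma^3E_0\,t}-R,\tag{7}$$
*where*
$$R=n+2\Lambda+2\sqrt{nE_0}\,\big(\gamma+(r+1)(2r+3)\sqrt\Lambda\big).$$
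*For $t\ge\Lambda^{-1/2}$, the same lower bound holds for $f(m_t)$.*

**Corollary 1.** *Suppose also that $\nabla^2f$ is bounded. Fix $\eta\in(0,1)$ and an initial shape $\nu$, and let $\rho_0=\nu(\cdot-z)$ with $|z|\to\infty$. Then $E_0\to\infty$. If the flow satisfies $E_t\le\eta E_0$, then*
$$t\ge\exp\Big((1-\eta-o(1))\frac{E_0}{4n}\Big)\quad\text{for }\alpha_t=3/t.$$
*For a fixed damping $\alpha_t=\gamma>0$, the conclusion is $t\ge c(n,\gamma,\eta)E_0$ for large $|z|$, with $c>0$.*

**Remark 2.** For the Wasserstein metric, the Lyapunov function of [18] gives $E_t\le C_0'\,t^{-2}$ with $C_0'=2W_2^2(\rho_0,\rho^*)$. In Corollary 1, such a bound for a global solution forces
$$C_0'\ge\exp\big((1-o(1))E_0/2n\big).$$
To see this, take $t=\sqrt{C_0'}$ and let $\eta$ be small. Thus an accelerated rate for log-concave targets under these metrics must have an exponentially large constant.

**Remark 3.** Log-concavity makes $E$ geodesically convex for the Wasserstein metric, but in general not for the metrics here. Our results concern the sampling objective. They do not address objectives that are geodesically convex in these metrics.

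We outline the proof of Theorem 1. The first step controls a short initial interval.

**Lemma 1.** *For any damping and $t\le\Lambda^{-1/2}$, we have $U_t\ge U_0-2\Lambda$ and $|C_0^{-1/2}(m_t-m_0)|\le2$.*

The main step applies (4), over the whole past, to the dilation centered at the *present* mean. Convexity then compares the present potential with its past average.

**Proposition 2.** *For any damping and $t>0$,*
$$U_t\ge f(m_t)\ge\overline U_t-n+\frac{J_t}{\theta_t}.\tag{8}$$

Consequently, apart from the term in $J$, the average $\overline U$ falls by at most $n$ each time $w_t$ grows by a factor $e$. For damping $3/t$, the weight is proportional to $t^4$, and the total contribution of $J$ is bounded by (2).

The logarithmic law is attained, and the coefficient $4n$ is exact when $n=1$.

**Theorem 2.** *Consider Example 4 with $\alpha_t=3/t$, and fix $\epsilon\in(0,1)$. As $D\to\infty$, uniformly for $1\le t\le\exp((1-\epsilon)D^2/8)$,*
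$$U_t=U_0-4\log t+O(D^{3/2}),\qquad E_t=E_0-3\log t+O(D^{3/2}).$$
*In particular, $\log T=D^2/12+O(D^{3/2})$.*

## 5. Lower bounds for arbitrary damping and restart

A *schedule* consists of a locally finite set of restart times and a damping on each interval between them. At a restart, the momentum is set to zero. The schedule may depend on the target, on the initial density and on the trajectory. It therefore covers adaptive rules such as the one in [18], provided that their restarts do not accumulate.

**Theorem 3.** *(a) Let $n=1$, $0\le f''\le1$, $\sigma_0\le1$ and $D=f'(m_0)\ge8$. For every schedule, the flow satisfies*
$$m_t\ge m_0-\frac D4\quad\text{and}\quad f(m_t)>\frac12f(m_0)\qquad\text{for }t\le\frac D{160}.$$

*(b) In Example 4 with $D\ge10$, every schedule has $T\ge D/160$. The constant damping $\alpha_t=D$, without restarts, has $T\le7D$.*

**Remark 4.** In Example 4, the gradient flow reaches divergence $1$ in time $O(\log D)$. Every AIG schedule is therefore exponentially slower than the flow it is meant to accelerate. The best order for halving is achieved by a damping so large that the momentum has memory time at most $1/D$.

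The proof uses the Lyapunov function
$$\mathcal E(t)=\sigma_t^2+\frac{16}{D}(m_0-m_t).$$
A short memory gives the mean little speed. A long memory makes the variance contract. The next lemma quantifies the second effect for every schedule. Here $w$, $\theta$ and the averages are computed from the latest restart.

**Lemma 2.** *If $\frac{d}{ds}\log\sigma_s\le\theta_s$ since the latest restart, then*
$$\overline{\sigma^2\theta^2}_t\ge\frac{1}{3e}\,\sigma_t^2\min(\theta_t,1)^2.$$

With this lemma, maximizing over $\theta_t$ gives $\dot{\mathcal E}=O(1/D)$.

## 6. Conclusion

For the KL divergence, AIG momentum can destroy the fast initial phase of the unregularized Kalman-Wasserstein and Gaussian Fisher-Rao gradient flows. For distant translates of a fixed density and log-concave targets with bounded Hessian, damping $3/t$ needs time exponential in the initial divergence. For a translated Gaussian, no damping or restart rule halves the divergence in time $o(\sqrt{E_0})$.

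Three questions remain. We have not treated the regularized metric $C+\lambda I$ with fixed $\lambda>0$, which is used in the toy experiment of [18] and is not affine invariant. Our bounds concern continuous time, and iteration bounds for the particle algorithms need a separate argument. We also do not know whether the factor $n$ in front of the logarithm in (7) can be removed.

## Appendix A. Proof of Proposition 1

Write $\xi(x)=b+Lx$. In Example 1, let $u=\nabla\Phi$ and $v=Cu$. The gradient of the second equation in (KW-AIG) is
$$\partial_tu+(v\cdot\nabla)u+\alpha u+B(x-m)+\nabla f+\nabla\log\rho=0.$$
Together with the continuity equation, this gives
$$\frac{d}{dt}P(\xi)+\alpha P(\xi)=\int u^TLCu\,\rho\,dx-\int\xi^TB(x-m)\rho\,dx-\int\xi\cdot(\nabla f+\nabla\log\rho)\rho\,dx.$$
The first two integrals both equal $\operatorname{tr}(LCB)$, so they cancel. Integrating the last one by parts gives (4). By the Cauchy-Schwarz inequality,
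$$J^2\le\int(x-m)^TC^{-1}(x-m)\rho\,dx\int u^TCu\,\rho\,dx=2nK.$$

In Example 2, affine maps act by isometries. Hence $\xi$ generates a Killing field $\hat\xi$ on the Gaussian manifold, and $g^\kappa(\dot q,\nabla_{\dot q}\hat\xi)=0$. It follows that $P(\xi)=g^\kappa(\dot q,\hat\xi)$ satisfies $\dot P+\alpha P=-dE(\hat\xi)$, which is (4). The field $x-m$ generates $(\dot m,\dot C)=(0,2C)$, whose squared length is $\kappa n$. This bounds $J$. ∎

## Appendix B. Proofs of the bounds for general targets

### B.1 Proof of Lemma 1

Let $\ell_t=\int_0^t\sqrt{2K_s}\,ds$. For a vector $a$, we have $|a\cdot v|^2\le(a^TCa)(v^TC^{-1}v)$. So (3) gives
$$\frac{d}{dt}a^TCa=2\int\big(a\cdot(x-m)\big)(a\cdot v)\rho\,dx\le2\,a^TCa\,\sqrt{2K}.$$
Hence $C_t\preceq e^{2\ell_t}C_0$ and $\int v_t^TC_0^{-1}v_t\,\rho_t\,dx\le e^{2\ell_t}\dot\ell_t^2$.

Let $W$ be the Wasserstein-2 distance in the coordinates $C_0^{-1/2}x$. Along a solution of the continuity equation, this distance is at most the time integral of the $L^2(\rho_t)$ norm of the velocity [2, Theorem 8.3.1]. Therefore
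$$|C_0^{-1/2}(m_t-m_0)|\le W(\rho_0,\rho_t)\le e^{\ell_t}-1.$$

For convex $f$, the HWI inequality [17, Corollary 20.13] in these coordinates reads
$$E(\rho_0)-E(\rho)\le W(\rho_0,\rho)\,\big\|C_0^{1/2}\nabla\log(\rho_0/\rho^*)\big\|_{L^2(\rho_0)}.$$
Integrating $f(x)-f(y)\le\nabla f(x)\cdot(x-y)$ against an optimal coupling gives the analogous bound for $U$. Thus
$$E_0-E_t\le\Lambda(e^{\ell_t}-1),\qquad U_0-U_t\le\Lambda(e^{\ell_t}-1).$$
While $\ell_t\le1$, (2) yields $K_t\le2\Lambda\ell_t$. Then $\dot\ell\le2\sqrt{\Lambda\ell}$, so $\ell_t\le\Lambda t^2$. It follows that $\ell_t\le1$ for $t\le\Lambda^{-1/2}$. Both claims now follow from $e-1<2$. ∎

### B.2 Proof of Proposition 2

Fix $t$. Apply (4) and (5) on $[0,t]$ to the time-independent field $\xi(x)=x-m_t$:
$$\frac{J_t}{\theta_t}=n-\frac1{w_t}\int_0^t\!\!\int(x-m_t)\cdot\nabla f(x)\,\rho_s(x)\,dx\,dw_s.\tag{9}$$
Convexity gives $(x-m_t)\cdot\nabla f(x)\ge f(x)-f(m_t)$. Hence $J_t/\theta_t\le n-\overline U_t+f(m_t)$. The bound $U_t\ge f(m_t)$ is Jensen's inequality. ∎

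### B.3 Proof of Theorem 1

Put $t_0=\Lambda^{-1/2}$. Lemma 1 proves (7) for $t\le t_0$ and gives $\overline U_{t_0}\ge U_0-2\Lambda$. By (8),
$$\frac{d}{dt}\overline U=\frac{U-\overline U}{\theta}\ge-\frac n\theta-\frac{|J|}{\theta^2}.$$
For $t\ge t_0$, we integrate and use (8) once more:
$$U_t\ge f(m_t)\ge U_0-2\Lambda-n-n\int_{t_0}^t\frac{ds}{\theta_s}-\int_{t_0}^t\frac{|J_s|}{\theta_s^2}\,ds-\frac{|J_t|}{\theta_t}.\tag{10}$$

Up to a constant factor, $\dot w_t=t^re^{\gamma t}$. The function $t^{r+1}e^{\gamma t}/(r+1+\gamma t)$ vanishes at $0$ and has derivative at most $t^re^{\gamma t}$. Consequently
$$\frac1{\theta_t}\le\gamma+\frac{r+1}t.$$

Since $\kappa\le2$, Proposition 1 and (2) give $|J_s|\le2\sqrt{nE_0}$. If $\gamma>0$, they also give $\int_0^tJ_s^2\,ds\le2nE_0/\gamma$. The last three terms in (10) are therefore bounded as follows:
$$n\int_{t_0}^t\frac{ds}{\theta_s}\le n\gamma t+(r+1)n\log(t\sqrt\Lambda),$$
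$$\int_{t_0}^t\frac{|J_s|}{\theta_s^2}\,ds\le\int_{t_0}^t|J_s|\Big(2\gamma^2+\frac{2(r+1)^2}{s^2}\Big)ds\le3\sqrt{n\gamma^3E_0t}+4(r+1)^2\sqrt{nE_0\Lambda},$$
$$\frac{|J_t|}{\theta_t}\le2\sqrt{nE_0}\,\big(\gamma+(r+1)\sqrt\Lambda\big).$$
Substituting into (10) proves the theorem. ∎

### B.4 Proof of Corollary 1

Since $f$ is convex and $e^{-f}$ is integrable, $f$ is coercive. Hence $U_0\to\infty$. The difference $E_0-U_0$ does not depend on $z$.

If $\nabla^2f\preceq LI$, then $|\nabla f|^2\le2Lf$. This gives $\Lambda=O(E_0^{1/2})$ and $R=O(E_0^{3/4})$. If $E_t\le\eta E_0$, then (1) with $\epsilon=1/E_0$ gives $U_t\le(\eta+o(1))E_0$. Theorem 1 now implies
$$(r+1)n\log_+(t\sqrt\Lambda)+n\gamma t+3\sqrt{n\gamma^3E_0t}\ge(1-\eta-o(1))E_0.$$
For $r=3$ and $\gamma=0$, this is the first claim. For $r=0$ and $t\le cE_0$, the left side is at most $(n\gamma c+3\sqrt{n\gamma^3c}+o(1))E_0$. This is a contradiction when $c$ is small. ∎

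## Appendix C. Proof of Theorem 2

Implicit constants may depend on $\epsilon$. Here $\theta=t/4$, the weight $w$ is proportional to $t^4$, and
$$U=\frac{m^2+\sigma^2}2,\qquad E=\frac{m^2+\sigma^2-1}2-\log\sigma,\qquad2K=\sigma^2p^2+\frac{J^2}\kappa.$$
By (2),
$$|m|\le D,\qquad\sigma=O(D),\qquad\sigma|p|\le D,\qquad|J|\le\sqrt2D.\tag{11}$$

Put $\mu=\overline m$, $V=\overline{m^2}-\mu^2\ge0$ and $Q=\overline{\sigma^2p^2}$. Equations (5), (6) and (9) give
$$p=-\theta\mu,\qquad Q+\overline{\sigma^2}=1-\frac J\theta,\qquad\mu(m-\mu)=V+\overline{\sigma^2}-1+\frac J\theta.\tag{12}$$
In the variable $s=4\log t$, the averages satisfy
$$\frac{d\mu}{ds}=m-\mu,\qquad\frac{dV}{ds}=(m-\mu)^2-V,\qquad\frac{dQ}{ds}=\sigma^2p^2-Q.\tag{13}$$

**Step 1: times up to $t_1=D^2$.** We have $\Lambda=O(D)$. Lemma 1 and the bound on $f(m_t)$ in Theorem 1 give $m_t^2\ge D^2-O(D^{3/2})$ on $[0,t_1]$. By continuity and (11), $m_t=D-O(D^{1/2})$ there. Hence
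$$\mu=D-O(D^{1/2}),\qquad V=O(D),\qquad E_t=E_0-O(D^{3/2})\qquad\text{on }(0,t_1].$$
Also, (11) and (12) give $\sigma=O(1/t)$. This proves both expansions on $[1,t_1]$.

**Step 2: the averaged variance.** Let $\delta=\sqrt\epsilon/2$ and $t_*=\exp((1-\epsilon)D^2/8)$. Let $t_2\le t_*$ be maximal such that $\mu\ge\delta D$ on $(0,t_2]$. By Step 1, $t_2>t_1$ for large $D$. On $(0,t_2]$ we have $|p|\ge\delta Dt/4$, so
$$\sigma=O(1/t).\tag{14}$$

Now let $t\in[t_1,t_2]$. Then $J/\theta=O(1/D)$, so $Q\le2$ by (12). Split the average of $\sigma^2$ at time $1$. The interval $[0,1]$ has relative weight $t^{-4}\le D^{-8}$. After time $1$, we have $\sigma^2\le16\sigma^2p^2/(\delta D)^2$. Thus $\overline{\sigma^2}=O(D^{-2})$, and (12) becomes
$$Q=1+O(1/D),\qquad\mu(m-\mu)=V-1+O(1/D).\tag{15}$$

**Step 3: the mean.** While $V\le(\delta D)^2/4$, equations (13) and (15) give
$$\frac{dV}{ds}\le\frac{(V+2)^2}{(\delta D)^2}-V\le-\frac V2+\frac8{(\delta D)^2}.$$
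At $s_1=4\log t_1$ we have $V=O(D)$. So the condition on $V$ persists up to $t_2$, and
$$V=O\big(De^{-(s-s_1)/2}+D^{-2}\big).$$
By (13) and (15), $\frac{d}{ds}(\mu^2/2)=-1+V+O(1/D)$. Since $s-s_1\le D^2$, integration gives
$$\mu^2=D^2-8\log t+O(D^{3/2}).$$
For large $D$ and $t\le t_*$, the right side exceeds $\delta^2D^2$. Hence $t_2=t_*$.

Equation (15) also gives $m-\mu=O(1)$. So $m^2$ has the same expansion as $\mu^2$. With (14), this proves the formula for $U_t$.

**Step 4: the divergence.** By (14),
$$E_t\ge\frac{m_t^2}2+\log t-O(1)=E_0-3\log t-O(D^{3/2}).$$
For the reverse inequality, use (2), then (13), then (15):
$$E_0-E_t\ge\frac34\int_{s_1}^s\sigma^2p^2\,ds'=\frac34\Big(Q\big|_{s_1}^{s}+\int_{s_1}^sQ\,ds'\Big)=3\log t-O(D).$$

Finally, take $\epsilon=1/4$. The expansion then holds up to $\log t=3D^2/32$, which exceeds $D^2/12$. Solving $3\log T=D^2/4+O(D^{3/2})$ gives the halving time. ∎

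## Appendix D. Proofs for arbitrary schedules

### D.1 Proof of Lemma 2

Let $b$ be the latest restart time, or $0$ if there has been none. For $b<s\le t$, set
$$z=\frac{w_s}{w_t}\in(0,1],\qquad\tau=\int_s^t\theta_{s'}\,ds'.$$
Since $\dot w$ is nondecreasing, $\theta_s\ge z\theta_t$. Since $dz/z=ds/\theta_s$, we get
$$-\frac{d\tau}{dz}=\frac{\theta_s^2}z\ge\theta_t^2z,\qquad\text{and so}\qquad\tau\ge\frac12\theta_t^2(1-z^2).$$

Write $h=\min(\theta_t,1)$. The variable $\tau$ takes every value in $[0,h^2/2)$. On this range, $z\ge(1-2\tau/h^2)^{1/2}$. The hypothesis also gives $\sigma_s^2\ge e^{-2\tau}\sigma_t^2\ge\sigma_t^2/e$ there. Therefore
$$\overline{\sigma^2\theta^2}_t=\int_0^1\sigma_s^2\theta_s^2\,dz=\int z\,\sigma_s^2\,d\tau\ge\frac{\sigma_t^2}e\int_0^{h^2/2}\Big(1-\frac{2\tau}{h^2}\Big)^{1/2}d\tau=\frac{\sigma_t^2h^2}{3e}.\qquad∎$$

### D.2 Proof of Theorem 3(a)

Suppose that $\sigma=2$ or $m=m_0-D/4$ occurs for the first time at some $t_1\le D/160$. We work on $[0,t_1]$.

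Since $0\le f''\le1$, we have $|F-f'(m)|\le\sigma\le2$ and $f'(m)\ge3D/4$. So $F\ge D/2$. Then $p=-\theta\overline F\le0$, and $m$ is nonincreasing. This in turn gives $F\le D+2\le5D/4$. Hence
$$\frac12D\theta\le|p|\le\frac54D\theta.$$

Convexity gives $\int(x-m)f'\rho\,dx\ge0$. By (5) and (6),
$$J\le\theta(1-Q),\qquad Q=\overline{\sigma^2p^2}.$$
In particular, $\frac{d}{dt}\log\sigma\le\theta$. Lemma 2 and $12e<33$ then give
$$Q\ge\frac1{33}D^2\sigma^2\min(\theta,1)^2.$$
Between restarts, using $\kappa\in\{1,2\}$, we obtain
$$\dot{\mathcal E}=\frac2\kappa\sigma^2J+\frac{16}D\sigma^2|p|\le\sigma^2\theta(22-Q).$$

If $\theta\le1$, put $u=D\sigma\theta$. Then
$$\dot{\mathcal E}\le\frac\sigma D\,u\Big(22-\frac{u^2}{33}\Big)\le\frac{230\,\sigma}D\le\frac{460}D.$$
If $\theta>1$, put $u=D^2\sigma^2$ and recall that $\theta\le t\le D/160$. Then
$$\dot{\mathcal E}\le\frac\theta{D^2}\,u\Big(22-\frac u{33}\Big)\le\frac{4000\,\theta}{D^2}\le\frac{460}D.$$

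The function $\mathcal E$ is continuous across restarts, and $\mathcal E(0)\le1$. So $\mathcal E(t_1)\le1+460/160<4$. However, the definition of $t_1$ and the bound $m\le m_0$ give $\mathcal E(t_1)\ge4$. This contradiction proves the bound on $m_t$.

Finally, $f''\le1$ and $\min f=0$ imply $f(m_t)\ge f'(m_t)^2/2\ge9D^2/32$. Convexity gives
$$f(m_0)-f(m_t)\le D(m_0-m_t)\le\frac{D^2}4<f(m_t).\qquad∎$$

### D.3 Proof of Theorem 3(b)

The lower bound follows from part (a), because $E_t\ge m_t^2/2=f(m_t)$ and $E_0=f(m_0)$.

For the upper bound, take $\alpha_t=D$. Then $\theta=(1-e^{-Dt})/D\le1/D$. By (2), $|m|\le D$, so $|p|\le1$. Put
$$h=1-\sigma^2(1+p^2),\qquad y=\log\sigma+\frac J{\kappa D}.$$
Equations (5) and (6) give $J=\theta\overline h$ and $\dot y=h/(\kappa D)$, with $y_0=0$.

While $\sigma\le2$, we have $|h|\le7$, and so $|y-\log\sigma|\le7/D^2$. Moreover, $h<0$ when $\sigma>1$, and $h>0$ when $\sigma^2<1/2$. Therefore $y$ cannot leave the interval
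$$\Big[-\tfrac12\log2-\frac7{D^2},\ \frac7{D^2}\Big].$$
For $D\ge10$, this gives $1/3\le\sigma^2\le3/2$. Hence $\sigma$ never reaches $2$, and these bounds hold for all time.

For $t\ge1$, as long as $m$ has stayed above $D/2$, we have $\theta\ge1/(2D)$ and $p\le-1/4$. Then $\dot m\le-1/12$. So $m$ reaches $D/2$ by time $1+6D\le7D$. At that time,
$$E=\frac{D^2}8+\frac{\sigma^2-1-\log\sigma^2}2\le\frac{D^2}8+1\le\frac{E_0}2.\qquad∎$$
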